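# Asymptotic Risk Optimality in Selecting Linear Estimates: A Necessary and Sufficient Condition for All Subclasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrary compact class of linear estimates of a mean vector, with bounded operator norms, is considered. We determine when each of its subclasses admits a data-driven choice that asymptotically attains the smallest risk, uniformly in the mean and up to a negligible fraction of a given level $r_n\to\infty$. The condition is that a deterministic packing number grow subexponentially with the variance of the estimates. It is necessary for every procedure under normal errors, and sufficient under sub-Gaussian errors. $C_L$, cross-validation and generalized cross-validation can all fail under this condition, but $C_L$ applied to a randomly pruned class succeeds. The error variance need not be known if $r_n$ and the smallest risk are $o(n)$. For commuting smoothers the condition reduces to a bound on entropy in the operator norm.

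## 1. Introduction

We observe $y=\mu+e\in\mathbb R^n$, where $\mu$ is unknown and the errors $e_i$ are independent with mean 0 and variance $\sigma^2$. A compact set $H_n$ of $n\times n$ matrices is given, and each $M\in H_n$ supplies the estimate $My$. Put $A=I-M$ and $v(M)=\operatorname{tr}M'M$. Loss and risk are measured in units of $\sigma^2$:
$$L(M)=\sigma^{-2}\|My-\mu\|^2,\qquad R(M)=EL(M)=\sigma^{-2}\|A\mu\|^2+v(M).$$
The smallest risk in the class under discussion is denoted by $R^*$. For fixed constants $\Lambda$ and $\kappa$, we assume

(A.1) every $M\in H_n$ has operator norm at most $\Lambda$;

(A.2) $E\exp\{e_i^2/(\kappa\sigma)^2\}\le2$ for every $i$.

EXAMPLE 1. Monotone weights: The coordinates are coefficients in an orthonormal basis carrying a partial order $\preceq$. The class consists of all $\operatorname{diag}(m_1,\dots,m_n)$ with $0\le m_i\le1$ and $m_i\ge m_k$ whenever $i\preceq k$. A linear order gives averages of nested models. Tensor product bases give a grid, and wavelets give a tree.

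EXAMPLE 2. Matrices with zero diagonal: Here the estimate of $\mu_i$ does not use $y_i$. Mallows' (1973) $C_L$, cross-validation and generalized cross-validation (GCV) then all minimize the residual sum of squares.

A *rule* is a possibly randomized choice $\hat M$ from the class, based on $y$. Given $r_n\to\infty$, we call it *asymptotically optimal* if
$$\frac{R(\hat M)+r_n}{R^*+r_n}\to1\quad\text{in probability, uniformly in }\mu\in\mathbb R^n.\tag{1.1}$$
In particular, $R(\hat M)/R^*\to1$ whenever $R^*\ge r_n$. Our rule will also satisfy, in the same sense,
$$\frac{L(\hat M)+r_n}{R^*+r_n}\to1.\tag{1.2}$$

Li (1987) proved that $C_L$ gives $L(\hat M)/\min L\to1$ if (A.1) holds, the errors are identically distributed with $4m$ moments, and $\sum_MR(M)^{-m}\to0$. His proof also gives $R(\hat M)/R^*\to1$. He then treated GCV and cross-validation by recognizing each as $C_L$ on a modified class. Two questions remain. For which classes can the statistician do as well as one who knows $\mu$? When this is possible, does some modification of the class always allow $C_L$ to do it?

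Much is known about sufficient conditions. Shibata (1981), Andrews (1991), Cavalier, Golubev, Picard and Tsybakov (2002) and Arlot and Bach (2009) count the candidates. Kneip (1994) and Bellec and Yang (2020) assume that they are ordered. Beran and Dümbgen (1998) use an entropy integral for diagonal matrices. Baraud, Giraud and Huet (2014) allow general classes, with a leading constant larger than one. On the negative side, Birgé and Massart (2007) show that the $C_p$ penalty is too small for certain rich lists of models. The lower bounds of Bellec (2018) and Peng (2025, 2026) cover all procedures, but concern particular or specially constructed classes. None of these results gives a condition that is both necessary and sufficient for an arbitrary class.

The counting, ordering and entropy conditions above all pass to subclasses. We therefore ask when *every* nonempty closed subclass admits an optimal rule. This also prevents a single dominant member from concealing the complexity of the rest. In this form we answer both questions.

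Section 2 gives the necessary and sufficient condition. Section 3 constructs the rule, which is again a way of applying $C_L$, and also gives a guarantee for a single class. Section 4 removes the need to know $\sigma$. Section 5 makes the condition explicit for commuting estimates and shows that the three classical procedures can fail under it. Proofs are collected in Section 6.

The characterization concerns the risk criterion (1.1). We do not characterize when the minimum of the realized loss can be attained. The rule is not claimed to be computationally practical.

## 2. Separation numbers

Call $M_1,\dots,M_N$ *$\delta$-separated* if there are points $\theta_1,\dots,\theta_N$, all in one closed ball of radius 1, such that
$$\|A_j\theta_j\|\le1,\qquad \|A_k\theta_j\|\ge\|A_j\theta_j\|+\delta\quad(k\ne j).\tag{2.1}$$
Thus each estimate has a mean of its own at which it is clearly the least biased, and these means are close together. The center of the ball is arbitrary.

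For a class $H$, let $S(t,\delta)$ be the largest size of a $\delta$-separated family in $\{M\in H:v(M)\le t\}$, or 1 if this set is empty. Define the *separation index*
$$s(H,r)=\inf\{\delta>0:\ \log S(t,\delta)\le\delta t\ \text{ for all }t\ge r\}.$$
It depends only on the matrices and on $r$, and it cannot increase on passing to a subclass. Since $S$ is nonincreasing in $\delta$, we have $s(H_n,r_n)\to0$ if and only if

(A.3) $\quad\sup_{t\ge r_n}t^{-1}\log S(t,\delta)\to0$ for every $\delta>0$.

THEOREM 2.1. *Assume* (A.1), *let $r_n\to\infty$, and let $\sigma$ be known. The following are equivalent.*

(i) *Condition* (A.3) *holds.*

(ii) *For normal errors, every sequence of subclasses of $H_n$ admits a rule satisfying* (1.1).

(iii) *For every $\kappa$ and every sequence of subclasses, the pruned $C_L$ rule of Section 3, with a suitable $\varepsilon_n\to0$, satisfies* (1.1) *and* (1.2), *uniformly over the error laws obeying* (A.2).

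Since $S(t,\delta)$ is at most the size of the class, $\log|H_n|=o(r_n)$ suffices for (A.3). Section 5 shows that far larger classes can satisfy it. Necessity follows from a finite-sample bound.

THEOREM 2.2. *Let the errors be normal. Suppose that $0<\delta\le1$, $\delta<s(H,r)$ and $\delta r\ge9\log(2/\delta)$. Then $H$ has a finite subclass on which every rule, at some $\mu$, satisfies*
$$P\{R(\hat M)\ge R^*+\tfrac16\delta^3(R^*+r)\}\ge\tfrac14.$$

## 3. Pruned $C_L$

Divide $y$ by $\sigma$, so that $\sigma=1$. Fix $0<\varepsilon\le1/10$ and put $\beta=b\varepsilon^2$. The constant $b\le2^{-10}$ depends only on $\Lambda$ and $\kappa$ and is chosen in Section 6. Suppose that $r\ge1$ and
$$\beta r\ge2\log(16r/\varepsilon).\tag{3.1}$$
Then (3.1) also holds with any larger number in place of $r$.

We call $t=r,2r,4r,\dots$ the *levels*. Write $R(M,\theta)$ and $R^*(\theta)$ for the risks when the mean is $\theta$, and set
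$$\Theta_t=\{\theta:R^*(\theta)\le t\},\qquad \rho_t=(t/\beta)^{1/2}.$$
The rule needs one property of the class: once the mean is roughly located, a nearly best estimate can be guessed with a probability that is not too small.

(L) For every level $t$ and every $x\in\mathbb R^n$, there is a probability $p_{t,x}$ on $H$ such that, for all $\theta\in\Theta_t$ with $\|\theta-x\|\le12\rho_t$,
$$p_{t,x}\{M:R(M,\theta)\le R^*(\theta)+5\varepsilon t\}\ge e^{-\beta t}.$$

Let $\mathcal N_t$ be a maximal subset of $\Theta_t$ with pairwise distances greater than $\rho_t$. The *pruned $C_L$ rule* has three steps.

(i) Draw a pair $(t,x)$, with $t$ a level and $x\in\mathcal N_t$, with probability proportional to $\exp\{-\beta\|y-x\|^2-50t\}$. Call the point drawn the pilot $\hat x$.

(ii) For each level $t$, form a list $\mathcal L_t$ of $\lceil te^{\beta t}\rceil$ independent draws from $p_{t,\hat x}$.

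(iii) Choose $\hat t$ and $\hat M\in\mathcal L_{\hat t}$ to minimize
$$\|y-My\|^2+2\operatorname{tr}M+2\varepsilon t,\qquad M\in\mathcal L_t.\tag{3.2}$$

The weights in (i) are summable by Lemma 6.1. The minimum in (iii) is attained because the first two terms are bounded below.

THEOREM 3.1. *Assume* (A.1), (A.2), (3.1) *and* (L). *For every $\mu$, with probability at least $1-4e^{-\beta(R^*+r)}$, both $R(\hat M)$ and $L(\hat M)$ lie within $60\varepsilon(R^*+r)$ of $R^*$.*

THEOREM 3.2. *Assume* (A.1) *and* (3.1). *Either of the following implies* (L).

(a) $s(H,r)<\beta/2$.

(b) *Some rule $\tilde M$, based on one observation from $N(\theta,(12/\beta)^2I)$, satisfies $R(\tilde M,\theta)\le R^*(\theta)+\varepsilon(R^*(\theta)+r)$ with probability at least $3/4$, for every $\theta$.*

For small $s$ and large $r$, part (a) gives a relative excess risk of order $s^{1/2}+(r^{-1}\log r)^{1/2}$ on every subclass. Theorem 2.2 shows that order $s^3$ cannot be avoided once $r$ is large enough.

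Part (b) involves no subclasses. On any single class, pruned $C_L$ matches, up to a factor of 60 in the tolerance, any rule that works from a fraction of order $\varepsilon^4$ of the information.

REMARK 3.1. Several ingredients have precedents. Estimation on nets of bounded local dimension is due to Le Cam (1973) and Birgé (2006). Step (i) is the exponential mechanism of McSherry and Talwar (2007); Dziugaite and Roy (2018) use such randomization to let a prior depend weakly on the data. Property (L) is a local bound on a fractional covering number, a notion used for bandit problems by Chen et al. (2024).

## 4. Unknown variance

The attraction of GCV is that it does not require $\sigma$. Li's (1987) Theorem 3.2 pays for this with a consistency assumption and three conditions on traces, his (A.5)–(A.7). For pruned $C_L$, consistency is enough.

THEOREM 4.1. *Assume* (A.1)–(A.3), *$r_n\to\infty$ and $r_n=o(n)$. There is a rule, not depending on $\sigma$, for which the ratios in* (1.1) *and* (1.2) *tend to 1 in probability along every sequence of means, variances and error laws with $R^*=o(n)$.*

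The restriction $R^*=o(n)$ cannot simply be dropped. Take $H_n=\{0,I\}$ and normal errors. The data have the same law when $\mu=0$, $\sigma=2$ as when $\mu\sim N(0,3I)$, $\sigma=1$. The first case requires the choice $0$ and the second requires $I$.

## 5. Commuting estimates and examples

Let $K(t,\delta)\ge1$ be the largest number of members of $H_n$ with $v(M)\le t$ whose pairwise distances in the operator norm exceed $\delta$, with the same convention as for $S$.

THEOREM 5.1. *Suppose that the members of $H_n$ are symmetric, commute with one another, and have eigenvalues in $[0,1]$. If $r_n\to\infty$, then* (A.3) *holds if and only if*
$$\sup_{t\ge r_n}t^{-1}\log K(t,\delta)\to0\quad\text{for every }\delta>0.$$

No control is required as $\delta\to0$, so no entropy integral appears.

### 5.1. Monotone weights: Example 1 (continued)

Let $D(t)$ count the lower sets of the partial order with at most $t$ elements. Their indicators give $K(t,1/2)\ge D(t)$. Conversely, the lower sets $\{i:m_i\ge j\delta\}$, $1\le j\le1/\delta$, determine $m$ to within $\delta$, so $K(t,\delta)\le D(t/\delta^2)^{1/\delta}$ for $\delta\le1$. This proves the following.

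COROLLARY 5.1. *In Example 1 with $r_n\to\infty$, condition* (A.3) *holds if and only if $\sup_{t\ge r_n}t^{-1}\log D(t)\to0$.*

For a complete binary tree, $D(n)\ge2^{n/2}$, so the condition fails whenever $r_n\le n$. For the grid $\{1,\dots,\ell\}^3$, with $n=\ell^3$, the lower sets are plane partitions and $\log D(t)=O(t^{2/3})$ [Wright (1931)]. Pruned $C_L$ is then optimal for *every* $r_n\to\infty$.

Ordinary $C_L$ is not. Take $\mu=0$ and standard normal errors, so that $R^*=0$ and $C_L$ minimizes
$$F(m)=\sum_i\{m_i^2e_i^2-2m_i(e_i^2-1)\}.$$
We use an antichain, as Han, Wang, Chatterjee and Samworth (2019) do in isotonic regression. Put $m_i=a/\ell$ if $i_1+i_2+i_3<\ell$, or if $i_1+i_2+i_3=\ell$ and $e_i^2>1$. Put $m_i=0$ otherwise. Then
$$F(m)\le\ell\{a^2-aE(e_1^2-1)_++o_p(1)\}.$$
Taking $a$ small gives $\min F\le-c\ell$ with probability tending to 1, for some $c>0$.

Truncating weights at 1 does not increase $F$. Hence the minimizer $\hat m$ also minimizes $F$ over the cone of all nonnegative monotone weights. Differentiating along its ray gives $L(\hat M)=\sum\hat m_i^2e_i^2=-\min F$. Thus $L(\hat M)\ge cn^{1/3}$ and $R(\hat M)\ge cn^{1/3}/\max e_i^2$. So $C_L$ violates both (1.1) and (1.2) when $r_n=o(n^{1/3}/\log n)$.

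### 5.2. Cross-validation and GCV: Example 2 (continued)

Let $H_n$ consist of $0$ and all matrices $n^{-1/4}\Pi$, where $\Pi$ is a permutation matrix with zero diagonal. For $n\ge16$ and $N\ge2$, (2.1) forces $\|\theta_j\|\le2$ and then $\delta\le4n^{-1/4}$. Hence (A.3) holds for every $r_n\to\infty$.

Take $\mu=0$ and standard normal errors. Let $\Pi$ permute cyclically, in index order, the coordinates with $e_i>0$, and likewise those with $e_i<0$. Then $\langle e,\Pi e\rangle=(2/\pi+o_p(1))n$, so $n^{-1/4}\Pi$ has a smaller residual sum of squares than $0$. With probability tending to 1, $C_L$, GCV and cross-validation therefore all select an estimate of risk $n^{1/2}$, although $R^*=0$. All three violate (1.1) when $r_n=O(n^{1/2})$.

## 6. Proofs

PROOF OF THEOREM 2.2. Take $\sigma=1$. For some $t\ge r$ there are more than $e^{\delta t}$ matrices with $v(M_j)\le t$ satisfying (2.1). Cover $[0,t]$ by at most $3/\delta^3$ intervals of length $\delta^3t/2$. Keep $N\ge\delta^3e^{\delta t}/3$ matrices whose values of $v$ lie in one interval. They form the subclass.

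At $\mu_j=(\delta t)^{1/2}\theta_j$ we have $R(M_j)\le2t$, and $R(M_k)\ge R(M_j)+\delta^3t/2$ for $k\ne j$. Thus $R^*+r\le3t$, and any choice other than $M_j$ incurs the stated excess.

Each law $N(\mu_j,I)$ has Kullback–Leibler divergence at most $\delta t/2$ from one common normal law. By Fano's inequality, the average probability of recovering $j$ is at most $(\delta t/2+\log2)/\log N$. This is at most $3/4$, since $\delta t\ge9\log(2/\delta)$. □

PROOF OF THEOREM 3.2. (a) Fix $t$ and $x$. Let $B$ be the set of $\theta\in\Theta_t$ within $12\rho_t$ of $x$, which we may assume nonempty. By (A.1), there is a finite $B_0\subset B$ such that each point of $B$ has a point of $B_0$ at which all risks differ by at most $\varepsilon t/2$.

For $\theta\in B_0$, fix a minimizer $M_\theta$ of $R(\cdot,\theta)$. Say that $\phi$ *serves* $\theta$ if $R(M_\phi,\theta)\le R^*(\theta)+4\varepsilon t$. Put
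$$S=S(t,\beta/2)\le e^{\beta t/2},\qquad N=2\lceil1/\varepsilon\rceil(S+1).$$
We claim that, for every probability $\pi$ on $B_0$, some $\phi\in B_0$ serves a set of $\pi$-measure at least $1/(2N)$.

Suppose not, and draw $\theta_1,\dots,\theta_N$ independently from $\pi$. The expected number of ordered pairs $k\ne j$ in which $\theta_k$ serves $\theta_j$ is less than $N/2$. Fix an outcome with fewer than $N/2$ such pairs, and delete one index from each pair. Among the remaining indices, there are $S+1$ for which the matrices $M_j=M_{\theta_j}$ have $v(M_j)$ in a single subinterval of $[0,t]$ of length at most $\varepsilon t$. For distinct $j,k$ among these, since $\|A_j\theta_j\|^2\le t$,
$$\|A_k\theta_j\|^2>\|A_j\theta_j\|^2+3\varepsilon t\ge(\|A_j\theta_j\|+\varepsilon\sqrt t)^2.$$
Dividing the points by $12\rho_t$ gives (2.1) with $\delta=\varepsilon\sqrt\beta/12\ge\beta/2$. This contradicts the definition of $S$ and proves the claim.

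By the minimax theorem for finite games, there is a law for $\phi$ under which each $\theta\in B_0$ is served with probability at least $1/(2N)$. By (3.1), $2N\le16e^{\beta t/2}/\varepsilon\le e^{\beta t}$. Let $p_{t,x}$ be the law of $M_\phi$. Passing from $B_0$ to $B$ adds at most $\varepsilon t$ to the excess risk, so (L) holds.

(b) Let $p_{t,x}$ be the law of $\tilde M$ when the mean is $x$. For $\theta$ as in (L), let $q$ be the probability to be bounded there. The same event has probability at least $3/4$ when the mean is $\theta$, because $\varepsilon(R^*(\theta)+r)\le2\varepsilon t$. The divergence between the two normal laws is at most $\beta t/2$. The data processing inequality gives $\frac34\log(1/q)\le\beta t/2+\log2$. Since $\beta t\ge10$ by (3.1), we get $q\ge e^{-\beta t}$. □

The next lemma shows that (L) also limits the size of the nets.

LEMMA 6.1. *Assume* (L). *Let $0<\beta_0\le2^{-10}$, and for each level let $\mathcal N_t\subset\Theta_t$ have pairwise distances greater than $(t/\beta_0)^{1/2}$. Then, for every $\theta\in\mathbb R^n$,*
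$$\sum_t\sum_{x\in\mathcal N_t}\exp\{-\tfrac12\beta_0\|x-\theta\|^2-50t\}\le1.\tag{6.1}$$

PROOF. Let $\theta_1,\dots,\theta_N\in\Theta_t$ lie in a ball of radius $\rho\ge32\sqrt t$ and have pairwise distances greater than $\rho/2$. We first show that $N\le e^{14t}$. Since $a\Theta_t\subset\Theta_t$ for $0\le a\le1$, we may assume that $\rho=32\sqrt t\le12\rho_t$. By (L) and averaging, some $M$ has $R(M,\theta_j)\le3t/2$ for at least $Ne^{-\beta t}$ indices $j$.

As in Baraud, Giraud and Huet (2014), we attach a subspace to $M$. Let $U$ be spanned by the right singular vectors of $A$ with singular values below $1/2$. Unit vectors $u\in U$ satisfy $\|Mu\|\ge1/2$, so $\dim U\le4v(M)\le6t$. For the indices just found,
$$\operatorname{dist}(\theta_j,U)\le2\|A\theta_j\|<\rho/8.$$
The projections of these points on $U$ are therefore more than $\rho/4$ apart and lie in a ball of radius $\rho$. Comparing volumes gives $N\le9^{6t}e^{\beta t}\le e^{14t}$.

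Thus the part of $\Theta_t$ in any ball of radius $\rho\ge32\sqrt t$ is covered by at most $e^{14t}$ balls of radius $\rho/2$. By iteration, a ball of radius $2^k(t/\beta_0)^{1/2}$, $k\ge0$, contains at most $e^{14(k+1)t}$ points of $\mathcal N_t$. Hence
$$\sum_{x\in\mathcal N_t}e^{-\beta_0\|x-\theta\|^2/2}\le e^{14t}+\sum_{k\ge1}e^{14(k+1)t-4^{k-1}t/2}\le e^{49t}.$$
Finally, the sum of $e^{-t}$ over the levels is at most 1. □

PROOF OF THEOREM 3.1. For use in Theorem 4.1, we allow the variance to be slightly misspecified. The rule, $L$ and $R$ are defined as if $\sigma=1$. Let $\tau$ be the smallest level with $\tau\ge R^*$, so that $(R^*+r)/2\le\tau\le2(R^*+r)$. Suppose that the true variance satisfies
$$|\sigma^2-1|\le\eta\min\{1,(\tau/n)^{1/2}\},\qquad \alpha:=\varepsilon+2\eta\le1/10.\tag{6.2}$$
We prove the theorem with $60\alpha$ in place of $60\varepsilon$. Below, $C,C_1,c_1$ are positive constants depending only on $\Lambda$ and $\kappa$.

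*Step 1: replacing the pilot by an independent one.* Let $Q$ be the probability on pairs $(t,x)$ proportional to $\exp\{-\beta\|x-\mu\|^2-50t\}$. Since $\mu\in\Theta_\tau$, some point of $\mathcal N_\tau$ is within $\rho_\tau$ of $\mu$. The normalizing sum is therefore at least $e^{-51\tau}$, and (6.1) gives
$$E_Q\exp\{\tfrac12\beta\|x-\mu\|^2\}\le e^{51\tau}.\tag{6.3}$$
Put $\bar x=E_Qx$. By Jensen's inequality, $\frac12\beta\|\bar x-\mu\|^2\le51\tau$.

Let $P$ be the joint law of the errors, the pair drawn in (i), and the lists. Let $P_0$ be the corresponding law when that pair is drawn from $Q$, independently of $e$. Expanding $\|y-x\|^2$ and using Jensen's inequality again,
$$\frac{dP}{dP_0}=\frac{e^{2\beta\langle e,\hat x\rangle}}{E_Qe^{2\beta\langle e,x\rangle}}\le e^{2\beta\langle e,\hat x-\bar x\rangle}.$$
By (A.2), $Ee^{\langle e,u\rangle}\le e^{C\|u\|^2}$ for every $u$. Take $b$ so small that $w=64C\beta\le1$. Then (6.3) and the concavity of $z\mapsto z^w$ give
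$$E_0\Big(\frac{dP}{dP_0}\Big)^2\le E_Q\exp\{32C\beta^2(\|x-\mu\|^2+\|\bar x-\mu\|^2)\}\le e^{102w\tau}.$$
By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies
$$P(\mathcal E)\le e^{C_1\beta\tau}P_0(\mathcal E)^{1/2}.\tag{6.4}$$

*Step 2: a fixed matrix.* Put $\Gamma(M)=\|Ay\|^2+2\operatorname{tr}M-\|e\|^2$. Then
$$\Gamma(M)=\|A\mu\|^2+2\langle e,A'A\mu\rangle+e'(M'M-M-M')e+2\operatorname{tr}M,$$
$$L(M)=\|A\mu\|^2-2\langle e,M'A\mu\rangle+e'M'Me.$$
Since $|\operatorname{tr}M|\le(nv(M))^{1/2}$, (6.2) shows that both expectations are within $2\eta(R(M)+\tau)$ of $R(M)$.

By (A.1), the vectors in the linear terms have squared norms $O(R(M))$. The matrices in the quadratic terms have squared Frobenius norms $O(R(M))$ and bounded operator norms. The Hanson–Wright inequality [Rudelson and Vershynin (2013)] states that, for a constant $c>0$ depending only on the sub-Gaussian bound,
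$$P\{|e'Ge-Ee'Ge|>u\}\le2\exp\{-c\min(u^2/\|G\|_F^2,\ u/\|G\|)\}.$$
Apply it to the quadratic terms, and the sub-Gaussian tail bound to the linear terms, with $u=\varepsilon(R(M)+t+\tau)/2$. For some $c_1\le1$ we obtain
$$\max\{|\Gamma(M)-R(M)|,\ |L(M)-R(M)|\}\le\alpha(R(M)+\tau)+\varepsilon t,\tag{6.5}$$
except with probability at most $8e^{-c_1\varepsilon^2(t+\tau)}$.

*Step 3: all the lists.* Under $P_0$ the lists are independent of $e$. By (3.1), $|\mathcal L_t|\le e^{2\beta t}$ and $\sum_te^{-\beta t}\le1$. If $3b\le c_1$, then (6.5) holds for all $t$ and all $M\in\mathcal L_t$, except with $P_0$-probability at most $8e^{-c_1\varepsilon^2\tau}$.

By (6.3) and Markov's inequality, $P_0\{\|\hat x-\mu\|>12\rho_\tau\}\le e^{-21\tau}$. When $\|\hat x-\mu\|\le12\rho_\tau$, property (L) shows that, except with probability $e^{-\tau}$, the list $\mathcal L_\tau$ contains some $M^\circ$ with $R(M^\circ)\le R^*+5\varepsilon\tau$.

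The three exceptional events have total $P_0$-probability at most $10e^{-c_1\varepsilon^2\tau}$. Take $b\le c_1/(2C_1+4)$. By (6.4), their union has $P$-probability at most $4e^{-2\beta\tau}\le4e^{-\beta(R^*+r)}$.

*Step 4: comparison.* Outside these events, (3.2) and (6.5) give
$$(1-\alpha)R(\hat M)-\alpha\tau+\varepsilon\hat t\le\Gamma(\hat M)+2\varepsilon\hat t\le(1+\alpha)R(M^\circ)+\alpha\tau+3\varepsilon\tau.$$
Since $R^*\le\tau$ and $R(M^\circ)\le3\tau/2$, it follows that
$$(1-\alpha)(R(\hat M)-R^*)+\varepsilon\hat t\le12.5\,\alpha\tau.$$
Both terms on the left are nonnegative. So $R(\hat M)-R^*\le14\alpha\tau$ and $\varepsilon\hat t\le12.5\,\alpha\tau$. Now (6.5) gives $|L(\hat M)-R(\hat M)|\le16\alpha\tau$. Hence both $R(\hat M)$ and $L(\hat M)$ are within $30\alpha\tau\le60\alpha(R^*+r)$ of $R^*$. □

PROOF OF THEOREM 2.1. Under (i), put $\varepsilon_n=(2s(H_n,r_n)/b)^{1/2}+r_n^{-1/3}$. For large $n$, (3.1) and the hypothesis of Theorem 3.2(a) hold for every subclass. Theorem 3.1 then gives (iii). Normal errors satisfy (A.2) with $\kappa=2$, so (iii) implies (ii). If (i) fails, then $s(H_n,r_n)>\delta$ infinitely often for some $\delta\in(0,1]$, and Theorem 2.2 contradicts (ii). □

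PROOF OF THEOREM 4.1. For large $n$, (L) holds with the $\varepsilon_n$ just chosen, so Lemma 6.1 applies. The sets $\Theta_t$ are still those defined with unit variance. Let $\tau$ be the smallest level not below the true $R^*$. Then $\mu\in\sigma\Theta_\tau$, $\tau\to\infty$ and $\tau=o(n)$. Recall that $a\Theta_t$ increases with $a>0$, and note that $\|e\|^2=n\sigma^2(1+O_p(n^{-1/2}))$.

By (A.2), there is $c_2=c_2(\kappa)>0$ such that, for all $u\in\mathbb R^n$ and $z\ge0$,
$$P\{2|\langle e,u\rangle|>\|u\|^2+z\}\le2\exp\{-c_2(\|u\|^2+z)/\sigma^2\}.$$
To estimate $\sigma$, use maximal nets $\mathcal N_t^0$ as in Lemma 6.1, with the fixed value $\beta_0=\min(2^{-10},2c_2)$. Put $C_2=50/c_2$. By (6.1), with probability at least $1-8e^{-50\tau}$,
$$-C_2\sigma^2(t+\tau)\le\|y-x\|^2-\|e\|^2\le2\|x-\mu\|^2+C_2\sigma^2(t+\tau)\tag{6.6}$$
for all $t$ and all $x\in a\mathcal N_t^0$, where $a$ is $\sigma$ or any power of 2 in $[\sigma,8\sigma)$. The assertions that follow hold with probability tending to 1. The rule may be defined arbitrarily where a quantity below is undefined.

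Let $m$ be the largest level not exceeding $\gamma n$, for a small constant $\gamma=\gamma(\kappa)$. Then $m\ge\tau$ for large $n$. Put
$$\tilde\sigma=\inf\{a>0:\operatorname{dist}(y,a\Theta_m)\le a\sqrt n\}.$$
Since $\mu\in2\sigma\Theta_m$, we have $\tilde\sigma\le2\sigma$. For $a\le\sigma/2$ and $\gamma$ small enough, (6.6) gives
$$\operatorname{dist}(y,a\Theta_m)\ge\operatorname{dist}(y,\sigma\Theta_m)\ge(\|e\|^2-2C_2\sigma^2m)^{1/2}-\sigma(m/\beta_0)^{1/2}>\tfrac12\sigma\sqrt n.$$
So $\tilde\sigma\ge\sigma/2$. Let $\hat a$ be the power of 2 in $[2\tilde\sigma,4\tilde\sigma)$, which lies in $[\sigma,8\sigma)$. Define
$$n\hat\sigma^2=\min_t\ \min_{x\in\hat a\mathcal N_t^0}\{\|y-x\|^2+C_2\hat a^2t\}.$$
The left half of (6.6) gives $n\hat\sigma^2\ge\|e\|^2-C_2\sigma^2\tau$. The right half, at a point of $\hat a\mathcal N_\tau^0$ nearest to $\mu$, gives $n\hat\sigma^2\le\|e\|^2+O(\sigma^2\tau)$. Thus
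$$\hat\sigma^2/\sigma^2-1=O_p(\tau/n+n^{-1/2})=o_p((\tau/n)^{1/2}).$$

Round $\hat\sigma$ to a nearest point $\sigma_1$ of the grid $\{e^{k/\sqrt n}:k\in\mathbb Z\}$, and apply pruned $C_L$ to $y/\sigma_1$. For some deterministic $\eta_n\to0$, the value $\sigma_1$ is one of the $O(\sqrt\tau)$ grid points $a$ with
$$|\sigma^2/a^2-1|\le\tfrac14\eta_n(\tau/n)^{1/2}.$$
For each such $a$, losses and risks computed in units of $a$ equal $1+o(1)$ times the true ones, uniformly in $M$. Also (6.2) holds for the data $y/a$, with $\eta=\eta_n$. By the proof of Theorem 3.1 and (3.1), the failure probability for each $a$ is $O(\tau^{-2})$. A union bound over these grid points completes the proof. □

PROOF OF THEOREM 5.1. In a common eigenbasis, the matrices are diagonal.

*Sufficiency.* Take two members of a $\delta$-separated family. By (2.1),
$$2\delta^2\le\theta_j'(A_k^2-A_j^2)\theta_j-\theta_k'(A_k^2-A_j^2)\theta_k=(\theta_j-\theta_k)'(A_k-A_j)(A_k+A_j)(\theta_j+\theta_k).$$
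Here $\|\theta_j-\theta_k\|\le2$, so $\|A_k\theta_j\|\le3$ and $\|A_j\theta_k\|\le3$. The right side is therefore at most $16\|A_k-A_j\|$. Hence $S(t,\delta)\le K(t,\delta^2/9)$.

*Necessity.* Suppose that the condition fails. Then there are $c,\delta\in(0,1)$ and, along a subsequence, numbers $t=t_n\ge r_n$ for which $N=\lceil e^{ct}\rceil$ members $\operatorname{diag}(m^j)$ have $v\le t$ and pairwise distances greater than $\delta$. Constants below depend only on $c$ and $\delta$. Put
$$\gamma=\delta^2/2,\qquad f_i^j=1-(1-m_i^j)^2,\qquad u_i^j=(f_i^j-\gamma)_+.$$
For $j\ne k$ we have $\|f^j-f^k\|_\infty\ge2\gamma$, and so $\|u^j-u^k\|_\infty\ge\gamma$. Since $f_i^j\le2m_i^j$, each $u^j$ has at most $4t/\gamma^2$ nonzero entries.

Let $\xi$ have independent standard Laplace coordinates. We use the following form of Sudakov's minoration [Talagrand (1994), Latała (1997)]. If $p\ge2$, $N\ge e^p$, and $\|\langle\xi,u^j-u^k\rangle\|_p\ge a$ for all $j\ne k$, then $E\max_j\langle\xi,u^j\rangle$ is at least a universal positive multiple of $a$.

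We may take $p=ct$ and $a=\gamma\|\xi_1\|_p\ge\gamma p/e$. A standard Laplace variable is distributed as the sum of two independent products of independent standard normal variables. Let $g,\tilde g$ be independent standard normal vectors, and put
$$z_j=(u_i^jg_i)_{i\le n},\qquad W(g)=E_{\tilde g}\max_j\langle\tilde g,z_j\rangle,\qquad T(g)=\max_j\sum_{i:\,u_i^j>0}g_i^2.$$
The minoration gives $EW\ge2c_3t$. Chi-squared tail bounds give $ET=O(t)$. For a small constant $\lambda>0$, we can therefore fix $g$ with $W\ge c_3t+\lambda T$. Since also $W\le(2T\log N)^{1/2}$, this $g$ satisfies $T\le C_3t$.

Take a maximal subset of the $z_j$ with pairwise distances at least $\zeta\sqrt t$, and let $N_1$ be its size. Then
$$c_3t\le W\le(2C_3t\log N_1)^{1/2}+\zeta(2t\log N)^{1/2}.$$
For a small constant $\zeta>0$, this gives $\log N_1\ge c_4t$. Since $\|z_j\|^2\le C_3t$, we can keep a fixed fraction of this subset on which the values $\|z_j\|^2$ differ by at most $\zeta^2t/2$.

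Let $\theta_j$ have coordinates $g_i(u_i^j)^{1/2}$, so that $\|\theta_j\|^2\le C_3t$. Where $u_i^j>0$ we have $f_i^j-f_i^k\ge u_i^j-u_i^k$. Hence, for distinct retained indices,
$$\|A_k\theta_j\|^2-\|A_j\theta_j\|^2=\sum_ig_i^2u_i^j(f_i^j-f_i^k)\ge\langle z_j,z_j-z_k\rangle\ge\zeta^2t/4.$$
Dividing the points by $(C_3t)^{1/2}$ gives (2.1) with separation $\zeta^2/(8C_3)$. The number of retained matrices is exponential in $t$, so (A.3) fails. □
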